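\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\eop{\hfill$\Box$}
\def\proof{{\em Proof: }}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\off}{off}

\begin{document}

\title{How many dither computing formats can be multiplied pairwise?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic computing multiplies two numbers with one AND gate, at a mean squared error (MSE) of order $\frac1N$ for sequences of $N$ pulses. Dither computing reaches the optimal order $\frac1{N^2}$ without bias, but gives the two operands different formats. We ask how many formats can coexist if every two of them must multiply this accurately. We assume that the encoders are randomized independently and that the inputs lie in $[\delta,1-\delta]$ for a fixed $0<\delta\le\frac14$. For every fixed $\epsilon>0$ and large $N$, we construct $N^{1-\epsilon}$ formats whose pairwise products are unbiased and always within $O(\frac1N)$ of the true value. We also construct $N/\mathrm{polylog}\,N$ unbiased formats with MSE $O(\frac{\log N}{N^2})$. Conversely, for uniformly distributed inputs, an MSE of $N^{-2+o(1)}$ on all pairs allows at most $(2+o(1))N/\log_2N$ formats, and at most $N^{1/2+o(1)}$ if they are generated by comparators. For such inputs and $N^\alpha$ formats, the optimal MSE is therefore $\Theta(\frac1{N^2})$ when $0<\alpha<1$ and $\Theta(\frac1N)$ when $\alpha\ge1$.
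\end{abstract}

\section{Introduction}

Stochastic computing \cite{gaines,survey} carries a number as the density of ones in a sequence of $N$ pulses, so that an AND gate acts as a multiplier. Independent random pulses give an MSE of order $\frac1N$. Counters \cite{jenson} and Halton or Sobol' sequences \cite{halton,sobol} are more accurate, and Ref. \cite{wu} introduced dither computing, which is unbiased and has an MSE of the optimal order $\frac1{N^2}$. Ref. \cite{wu} also points out an asymmetry. One factor has its ones grouped together (Format 1), and the other has them spread out (Format 2). This suits a crossbar, where every product pairs a row with a column. It does not suit a covariance estimate or a Hebbian update, where each of $m$ operands is sent out once and multiplied by all the others. There we need $m$ formats, any two of which work together.

This paper determines how large $m$ can be, up to a polylogarithmic factor, for inputs bounded away from $0$ and $1$. The accuracy of dither computing survives up to $m=N^{1-\epsilon}$, and survives with a logarithmic loss in the MSE up to $m=N/\mathrm{polylog}\,N$ (Theorem \ref{thm:main}). A power of $N$ is lost once $m\ge(2+\epsilon)N/\log_2N$ (Theorem \ref{thm:lower}). Generators that compare the input with a sequence of thresholds lose a power of $N$ already at $m=N^{1/2+\epsilon}$, whatever the sequences are (Theorem \ref{thm:mono}).

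To our knowledge this question has not been studied. Ref. \cite{lee} finds optimal short comparator sequences by integer programming. Ref. \cite{kiran} multiplies two operands with an error of a bounded number of pulses, using correction logic that reads both of them. For comparators, our question asks for a point set in $m$ dimensions all of whose two-dimensional projections are good, a concern also in quasi-Monte Carlo sampling \cite{bonneel}. For instance, when $N=p^2$ with $p$ prime, a jittered orthogonal array \cite{owen} gives $\sqrt N+1$ unbiased formats with MSE $O(N^{-3/2})$. Theorem \ref{thm:mono} shows that no choice of point set can match our construction when $m\ge N^{1/2+\epsilon}$.

Our main tool produces sequences of nearly linear length with exactly prescribed sums and inner products (Theorem \ref{thm:gram}). Hadamard matrices do this for the single input value $\frac12$. The general existence method of Ref. \cite{klp} needs a length that is polynomial in the number of constraints, and here there are at least $\binom m2$ constraints.

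\section{Representation of many operands via formats}\label{sec:model}

Logarithms are to base $2$, and $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. Let $N,m\ge2$, $0\le\delta\le\frac14$ and $I_\delta=[\delta,1-\delta]$. A {\em format} is a measurable map from an input $x\in I_\delta$ and a random seed to a sequence in $\{0,1\}^N$. We consider $m$ formats $X^1,\dots,X^m$ whose seeds are independent of each other and of the inputs. The pulses within one sequence may be dependent. As in Ref. \cite{wu}, values are read by counting ones, so $x$ and $xy$ are estimated by
\[
X^a_s=\frac1N\sum_{t=1}^NX^a_t(x),\qquad
Z^{ab}_s=\frac1N\sum_{t=1}^NX^a_t(x)X^b_t(y).
\]
For $x$ and $y$ independent and uniform on $I_\delta$, the expected mean squared error (EMSE) of the worst pair is
\[
L=\max_{a\ne b}E\big((Z^{ab}_s-xy)^2\big).
\]
Our lower bounds allow biased formats and allow $\delta=0$.

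The counting argument of Ref. \cite{wu} gives
\begin{equation}\label{eq:grid}
L\ge2^{-10}/N^2 .
\end{equation}
Indeed, $Z^{ab}_s$ is a multiple of $\frac1N$. Given any $y\ge\frac12$, the product $xy$ has density at most $4$, so with probability at least $\frac12$ it is at least $\frac1{16N}$ away from every such multiple.

A second obstruction is that the $m$ formats must share $N$ dimensions. Let $v_a=X^a(x)/\sqrt N$, with $x$ uniform, and let
\[
\tau_r(a)=\min_{\dim V\le r}E\big(\dist(v_a,V)^2\big),
\]
where $V$ ranges over linear subspaces of $\mathbb R^N$. This is the sum of all but the $r$ largest eigenvalues of $E(v_av_a^T)$. The next lemma adapts the trace argument of Welch \cite{welch}.

\begin{lemma}\label{lem:welch}
If $r\ge1$ and $\tau_r(a)\ge\tau>0$ for all $a$, then $L\ge\tau^2(\frac1N-\frac1{mr})$.
\end{lemma}
\proof
Let $\tilde v_a=v_a-xE(xv_a)/E(x^2)$ and $M_a=E(\tilde v_a\tilde v_a^T)$. Each coordinate of $\tilde v_a$ is the orthogonal projection, in $L^2$, of a coordinate of $v_a$ onto the complement of the function $x$. Applying this projection to both operands takes $\langle v_a,v_b\rangle-xy$ to $\langle\tilde v_a,\tilde v_b\rangle$. Hence
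\[
\tr(M_aM_b)=E(\langle\tilde v_a,\tilde v_b\rangle^2)\le L\qquad(a\ne b).
\]
The matrix $E(v_av_a^T)-M_a$ is positive semidefinite (PSD) of rank at most one. By interlacing, the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $M_a$ satisfy $\sum_{j\ge r}\mu_j\ge\tau$. It follows that $\sum_j\min(\mu_j,\frac\tau r)\ge\tau$: use the first $r$ terms if $\mu_r\ge\frac\tau r$, and the terms $j\ge r$ otherwise. So there is a matrix $0\preceq M'_a\preceq M_a$ with trace $\tau$ and norm at most $\frac\tau r$. By the Cauchy--Schwarz inequality,
\[
\frac{m^2\tau^2}N\le\tr\Big(\Big(\sum_aM'_a\Big)^2\Big)\le\frac{m\tau^2}r+m^2L .
\]
\eop

To bound $\tau_r(a)$ we use the fact that distant inputs need distant sequences. Fix $b\ne a$ and average $Z^{ab}_s$ over $y$ and the seed of $b$. This gives
\[
\frac1N\sum_tp_tX^a_t(x)=\frac x2+e,\qquad E(e^2)\le L,
\]
where $p_t\in[0,1]$ are constants and $e$ depends on $x$ and the seed of $a$. Now $\|v_a-v'_a\|^2$ is the fraction of pulses in which two sequences differ. So any two choices of input and seed satisfy
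\begin{equation}\label{eq:hamming}
\|v_a-v'_a\|^2\ge\tfrac12|x-x'|-|e|-|e'| .
\end{equation}

An $r$-dimensional subspace contains at most $2^r$ binary vectors \cite{odlyzko}. The following bound comes from a robust form of this observation.

\begin{theorem}\label{thm:lower}
Let $r=\lceil N/m\rceil+1$. Any $m$ formats satisfy
\[
L\ge\frac{2^{-12}\,4^{-r}}{(r+1)^3N}.
\]
\end{theorem}
\proof
We use the volume sampling theorem of Ref. \cite{drvw}. Among finitely many vectors in a Hilbert space, one can choose at most $r$ such that the squared distances of all the vectors to their span add up to at most $r+1$ times the sum of all but the $r$ largest eigenvalues of the Gram matrix.

Apply this to the $N$ coordinates of $v_a$ in $L^2$. The chosen coordinates take two values each, so they generate a partition $\mathcal F$ with at most $2^r$ parts. Their linear combinations are $\mathcal F$-measurable, and so
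\[
(r+1)\tau_r(a)\ge E\|v_a-E(v_a|\mathcal F)\|^2=\tfrac12E\|v_a-v'_a\|^2,
\]
where the primed input and seed are a conditionally independent copy given $\mathcal F$. On a part of probability $p$, the conditional density of $x$ is at most $\frac2p$, so the conditional mean of $|x-x'|$ is at least $\frac p8$. Thus $E|x-x'|\ge\frac18\sum p^2\ge2^{-r-3}$, and (\ref{eq:hamming}) gives
\[
(r+1)\tau_r(a)\ge2^{-r-5}-\sqrt L .
\]
If $\sqrt L>2^{-r-6}$ we are done. Otherwise apply Lemma \ref{lem:welch} with $\tau=2^{-r-6}/(r+1)$, and note that $\frac1N-\frac1{mr}\ge\frac1{rN}$.
\eop

\section{Multiplication of all pairs of values}

\subsection{Stochastic computing}
If all pulses are independent Bernoulli trials, then $Z^{ab}_s$ is unbiased with variance $\frac1Nxy(1-xy)$. Thus $L=\Theta(\frac1N)$ for every $m$. By Theorem \ref{thm:lower}, this order is optimal when $m=\Omega(N)$.

\subsection{Comparator-based variants}
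Call a format {\em monotone} if, for each seed, every pulse is a nondecreasing function of $x$. This covers every generator that compares $x$ with thresholds chosen independently of $x$. The thresholds may come from a counter, a shift register or a low-discrepancy sequence.

\begin{theorem}\label{thm:mono}
Any $m\le N$ monotone formats satisfy $L\ge2^{-21}m^2/N^3$.
\end{theorem}
\proof
Let $r=\lceil2N/m\rceil\le3N/m$ and $h=\frac{1-2\delta}{4r}\ge\frac1{8r}$. For $\rho$ uniform on $[0,1]$, put $x_j=\delta+(j+\rho)h$ for $0\le j<4r$. Encode all these inputs in format $a$ with the same seed, and let $e_j$ be the corresponding values of $e$. By monotonicity, the $4r-1$ vectors $g_j=v_a(x_j)-v_a(x_{j-1})$ have disjoint supports.

Fix a subspace $V$ of dimension at most $r$. Let $c_j\in[0,1]$ be the fraction of $\|g_j\|^2$ retained by projection onto $V$, with $c_j=0$ if $g_j=0$. The $g_j$ are orthogonal, so $\sum_jc_j\le r$. By (\ref{eq:hamming}),
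\begin{align*}
4\sum_j\dist(v_a(x_j),V)^2&\ge\sum_j(1-c_j)\|g_j\|^2\\
&\ge(3r-1)\frac h2-2\sum_j|e_j| .
\end{align*}
For uniform $j$, the input $x_j$ is uniform on $I_\delta$. Taking expectations gives $16r\,\tau_r(a)\ge\frac18-8r\sqrt L$. If $\sqrt L>\frac1{128r}$ we are done. Otherwise $\tau_r(a)\ge\frac1{256r}$ for all $a$, and Lemma \ref{lem:welch} gives $L\ge2^{-17}/(r^2N)$.
\eop

\subsection{Dither computing with many formats}
Without monotonicity we can come within a polylogarithmic factor of the limit on $m$ set by Theorem \ref{thm:lower}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<\delta\le\frac14$ and $2\le m\le N(\delta/\log N)^C$, and put $\ell=\log N/\log(N/m)$. Then there are $m$ formats such that, for all $a\ne b$ and all fixed $x,y\in I_\delta$,
\[
E(Z^{ab}_s)=xy,\qquad Var(Z^{ab}_s)\le\frac{C\ell}{N^2},
\]
and $|Z^{ab}_s-xy|\le C\ell^2/N$ for all seeds. The same statements hold for $X^a_s$ as an estimator of $x$.
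\end{theorem}

For $m\le N^{1-\epsilon}$ we have $\ell\le\frac1\epsilon$. The idea is to split the input into $O(\ell)$ digits in a large base. Each digit controls its own set of pulses, as in the weighted binary generator of Ref. \cite{gupta}. We first decide what integer each pair of digits should contribute to the count, by stochastic rounding. We then find sequences that deliver exactly these integers.

For the second step, let $\Lambda$ be a set of $D$ {\em labels}, partitioned into nonempty {\em groups} $\Lambda_0,\dots,\Lambda_{k-1}$. Call a vector in $\{0,\pm1\}^\Lambda$ {\em admissible} if its support is exactly one group. For $w\in\mathbb R^\Lambda$, let $|w|_*=\sum_i\max_{\lambda\in\Lambda_i}|w_\lambda|$.

\begin{theorem}\label{thm:gram}
There is an absolute constant $C_0$ with the following property. Let $0<\delta\le\frac14$, $m,n\ge2$, $|w|_*\le1-\delta$ and
\[
n\ge m\,(D\log n/\delta)^{C_0}.
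\]
Let $\sigma\in\mathbb Z^\Lambda$ and $T\in\mathbb Z^{\Lambda\times\Lambda}$ differ from $nw$ and $nww^T$, respectively, by at most $3$ in each entry. Then there are $D\times4n$ matrices $\Psi_1,\dots,\Psi_m$ with admissible columns such that
\[
\Psi_a\one=4\sigma\ \text{ for all }a,\qquad\Psi_a\Psi_b^T=4T\ \text{ for all }a<b .
\]
\end{theorem}

This is proved in Sect. \ref{sec:gram}.

{\em Proof of Theorem \ref{thm:main}: }
Write $N=4n+\nu$ with $0\le\nu\le3$, and put
\[
B=\big\lfloor(N/m)^{1/(10C_0)}\big\rfloor,\qquad k=1+\lceil\log N/\log B\rceil .
\]
If $C$ is large, then $B\ge2/\delta$, $k=O(\ell)$ and $k\le3\log N$. Let $\theta_i=2B^{\mu-i}/\sqrt N$ for $0\le i<k$, where the integer $\mu$ is chosen so that $\frac\delta{2B}<\theta_0\le\frac\delta2$. Then $\theta_{k-1}\le\frac1N$.

{\em Digits.} Round $u=2x-1$ stochastically to an adjacent multiple $\hat u$ of $\theta_{k-1}$, so that $E(\hat u)=u$. Write $\hat u=\sum_i\alpha_i\theta_i$ with $\alpha_0\in\mathbb Z$ and $\alpha_i\in\{0,\dots,B-1\}$ for $i\ge1$. Since $|\alpha_0\theta_0-u|\le\theta_0$, we have $|\alpha_0\theta_0|\le1-\frac32\delta$ and $|\alpha_0|\le B^2$. For possible digits $\alpha$ and $\beta$ in positions $i$ and $j$, define
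\begin{align*}
g_i(\alpha)&=\tfrac N4\alpha\theta_i-\tfrac\nu4[i=0],\\
g_{ij}(\alpha,\beta)&=\tfrac N4\alpha\theta_i\beta\theta_j-\tfrac\nu4[i=j=0],
\end{align*}
where $[\cdot]$ is $1$ if the condition holds and $0$ otherwise.

{\em Labels.} Fix $i$ and $\alpha$. As functions of $\omega\in[0,1)$, the integers $\lfloor g_i(\alpha)+\omega\rfloor$ and $\lfloor g_{ij}(\alpha,\beta)+\omega\rfloor$ jump at most once each. There are at most $3kB^2$ pairs $(j,\beta)$, so $[0,1)$ splits into at most $4kB^2$ intervals on which all these integers are constant. Let $\Lambda_i$ consist of the triples $\lambda=(i,\alpha,\Omega)$ with $\Omega$ one of these intervals. Thus $D\le12k^2B^4$. For $\lambda'=(j,\beta,\Omega')$ and any $\omega\in\Omega$, put $w_\lambda=\alpha\theta_i$ and
\[
\sigma_\lambda=\lfloor g_i(\alpha)+\omega\rfloor,\qquad
T_{\lambda\lambda'}=\lfloor g_{ij}(\alpha,\beta)+\omega\rfloor .
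\]
Then $|w|_*\le1-\frac32\delta+\theta_0\le1-\delta$. The entries of $\sigma-nw$ and $T-nww^T$ are at most $\frac34+\frac34+1<3$ in absolute value. For large $C$,
\[
\Big(\frac{D\log n}\delta\Big)^{C_0}\le\Big(\frac{108\log^3N}\delta\Big)^{C_0}\Big(\frac Nm\Big)^{2/5}\le\frac nm .
\]
So Theorem \ref{thm:gram} provides $\Psi_1,\dots,\Psi_m$.

{\em Encoding.} Format $a$ draws independent uniform variables $\omega_0,\dots,\omega_{k-1}\in[0,1)$. The pair $(\alpha_i,\omega_i)$ selects one label from each group $\Lambda_i$. Add the corresponding $k$ rows of $\Psi_a$ and append $\nu$ entries $+1$. Since the columns are admissible, the result $\xi^a$ lies in $\{\pm1\}^N$. We set $X^a=\frac12(\one+\xi^a)$.

{\em Error.} Let $a<b$, and use primes for the quantities of operand $b$. By construction,
\[
\langle\xi^a,\one\rangle=N\hat u+4\sum_i\epsilon_i,\quad
\langle\xi^a,\xi^b\rangle=N\hat u\hat u'+4\sum_{i,j}\epsilon_{ij}.
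\]
Here $\epsilon_i$ and $\epsilon_{ij}$ equal $\lfloor g+\omega_i\rfloor-g$, for $g=g_i(\alpha_i)$ and $g=g_{ij}(\alpha_i,\alpha'_j)$ respectively. Hence
\[
Z^{ab}_s=\frac{(1+\hat u)(1+\hat u')}4+\frac1N\Big(\sum_i\epsilon_i+\sum_j\epsilon'_j+\sum_{i,j}\epsilon_{ij}\Big).
\]
The first term has mean $xy$ and is within $\frac1N$ of $xy$. Given the digits, each rounding error has mean $0$ and absolute value at most $1$. So $Z^{ab}_s$ is unbiased, and $|Z^{ab}_s-xy|\le(k+1)^2/N$.

For the variance, condition on the digits. The error in rounding $g$ vanishes if $g$ is an integer, and its second moment is always at most $\min(1,|g|)$. For $(i,j)\ne(0,0)$ we have $g_{ij}=\alpha_i\alpha'_jB^{2\mu-i-j}$. This is an integer if $i+j\le2\mu$, and is at most $B^{4-p}$ in absolute value if $i+j=2\mu+p$. For each $i$, the $L^2$ norm of $\sum_j\epsilon_{ij}$ is therefore at most
\[
1+\sum_{p\ge1}\min(1,B^{2-p/2})=O(1).
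\]
These $k$ sums are independent, so $\sum_{i,j}\epsilon_{ij}$ has variance $O(k)$. The same is true of $\sum_i\epsilon_i$ and $\sum_j\epsilon'_j$, and thus $Var(Z^{ab}_s)=O(k/N^2)$. The claims about $X^a_s=\frac12(1+\hat u)+\frac2N\sum_i\epsilon_i$ follow in the same way.
\eop

\section{Sequences with prescribed correlations}\label{sec:gram}

In this section we prove Theorem \ref{thm:gram}. Random sequences miss each inner product by roughly $\sqrt n$. Repairing every pair on pulses of its own would need a length of order at least $m^2$. Instead we arrange the $m$ matrices, which we still call formats, in a binary tree. A node with $s$ formats repairs all pairs across its two children at once, using a number of pulses proportional to $s$. This disturbs the pairs within each child, but by little enough in spectral norm that the children can continue.

\subsection{Tools}
By adding formats and duplicating labels, we may assume that $m$ and $D$ are powers of $2$. This at most doubles them. Let $P=D\log n/\delta\ge4$. We write $f\lesssim g$ if $f\le P^cg$ for an absolute constant $c$ that does not depend on $C_0$.

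A {\em row} is a pair $(a,\lambda)$ of a format and a label. For a square matrix $G$ indexed by rows, $\off(G)$ is obtained by setting to zero the $D\times D$ diagonal block of each format. Then $\|\off(G)\|\le2\|G\|$. We write $J$ for the all-ones matrix and $\circ$ for the entrywise product. We use Schur's results \cite{horn} that $G\circ G'$ is PSD when $G$ and $G'$ are, that $\|G\circ G'\|\le\|G\|\|G'\|$, and that $\|G\circ G'\|\le\|G\|\max_iG'_{ii}$ when $G'$ is PSD.

Let $G=\sum_jG_j$ be a sum of random PSD matrices of order at most $n$, each of norm at most $R$. Suppose that the $G_j$ are independent, or that $G_j=F_{j,\pi(j)}$ for a fixed square array of matrices and a uniform permutation $\pi$. The matrix Bernstein inequality, which is \cite[Thm. 1.4]{tropp} in the first case and \cite[Cor. 10.3]{mackey} in the second, gives after centering
\[
\Pr(\|G-E(G)\|\ge t)\le2n\exp\Big(\frac{-ct^2}{\|\sum_jE(G_j^2)\|+Rt}\Big)
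\]
for an absolute $c>0$. Since $G_j^2\preceq RG_j$, with probability at least $1-n^{-10}$ we have
\begin{equation}\label{eq:bern}
\|G-E(G)\|\lesssim\sqrt{R\|E(G)\|}+R .
\end{equation}
In particular, let $\Xi$ be a $d\times f$ matrix, $d\le f\le n$, whose entries are independent, have mean zero and are bounded by $2$. Applying (\ref{eq:bern}) to $\Xi\Xi^T$, column by column, shows that with the same probability
\begin{equation}\label{eq:iid}
\|\Xi\|\lesssim\sqrt f .
\end{equation}
Each random step below needs $O(n^2)$ events that fail with probability at most $n^{-10}$ each. We fix an outcome in which they all hold before going on.

\subsection{Cells, channels and frames}
Divide the $4n$ columns into $n$ {\em cells} of four. Let $\chi_0=(1,1,1,1),\chi_1,\chi_2,\chi_3$ be orthogonal vectors in $\{\pm1\}^4$, which we call {\em channels}. In each cell, each format selects one group. Every row of that group carries some $\pm\chi_c$, with its own sign and channel, and the other rows of the format carry zeros. All columns are then admissible.

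From now on we divide sums and inner products by $4$. The sum of a row is then the sum of its signs in channel $0$. The inner product of two rows is the sum of the products of their signs over the cells where they use the same channel. The targets are $\sigma$ and $T$.

Put
\[
q=\Big\lceil\frac{2k}\delta\Big\rceil,\qquad K=\Big\lfloor\frac n{4q^2m\log m}\Big\rfloor,\qquad\kappa=\lceil K^{3/4}\rceil .
\]
By taking $C_0$ large, we make $K$ exceed any fixed power of $P$. Also $mK\le n\lesssim mK$.

A {\em frame} is a set of $q^2$ cells arranged in a $q\times q$ square. Place the formats in order at the leaves of a complete binary tree. To each node with $s\ge2$ formats, where $d=sD/2=2^h$, assign $sK$ {\em coarse} frames and $(h+1)\kappa d\le sK$ {\em fine} frames. All frames are disjoint. They occupy at most $2q^2mK\log m\le\frac n2$ cells, and we call the other cells {\em loose}.

In each frame of a node, each format of that node reserves $k$ distinct lines of the square, one for each group. The lines are horizontal for formats of the left child and vertical for those of the right child. They are chosen uniformly, and independently for different frames and formats. On the line reserved for a group, the format selects that group.

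To {\em fill} a frame is to give every row of the node one sign and one channel from $\{1,2,3\}$, which it uses along its whole line. All other entries in frames will use channel $0$. Filling a frame therefore changes no row sum, and no inner product that involves a format outside the node.

For a frame $t$, let $\Pi_t$ be the $sD\times sD$ matrix that records the number of cells common to the lines of two rows. It is PSD with diagonal entries $q$. A horizontal and a vertical line meet exactly once, as in clock division \cite{jenson}, so the entries of $\Pi_t$ between the two children all equal $1$. If $z_c\in\{0,\pm1\}^{sD}$ lists the signs of the rows that use channel $c$, then filling the frame adds
\begin{equation}\label{eq:frame}
\Big(\sum_{c=1}^3z_cz_c^T\Big)\circ\Pi_t
\end{equation}
to the Gram matrix of the node.

The matrix $\Pi_t-J$ is the Gram matrix of the indicator vectors of the lines, with $\frac1q$ subtracted from every coordinate. These vectors have mean zero and are independent for different formats. So $\Pi_t-J$ is PSD of norm at most $sDq$, and its mean is block diagonal of norm at most $Dq$. By (\ref{eq:bern}), at every node
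\begin{equation}\label{eq:overlap}
\Big\|\off\Big(\sum_{t\ \mathrm{coarse}}(\Pi_t-J)\Big)\Big\|\lesssim s\sqrt K .
\end{equation}
We fix the lines together with the random choices of the next subsection.

\subsection{Stochastic initialization}
Suppose that $|w'|_*\le1-\frac\delta2$. Select group $i$ with probability
\[
p_i=\max_{\lambda\in\Lambda_i}|w'_\lambda|+\frac{1-|w'|_*}k,
\]
and give its labels independent signs with means $w'_\lambda/p_i$. This admissible vector has mean $w'$. Each of its entries takes each of the values $\pm1$ with probability at least $\frac\delta{4k}$.

Each format draws such a vector independently in every cell that it has not reserved, and places it in channel $0$. It uses $w'=w/(1-k/q)$ in the frames of the nodes that contain it, and $w'=w$ elsewhere. This is allowed because $k/q\le\frac\delta2$ and $1-\delta\le(1-\frac\delta2)^2$.

Let $A$ be the resulting $mD\times n$ matrix, with zeros in the reserved places, and let $\bar w$ consist of $m$ copies of $w$. Averaging over the lines as well, $E(A)=\bar w\one^T$. Put $A_0=A-\bar w\one^T$. Then $A_0A_0^T$ is a sum, over frames and loose cells, of independent PSD matrices of norm at most $4mDq^2$. Its mean is block diagonal of norm at most $Dn$. By (\ref{eq:bern}),
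\begin{equation}\label{eq:base}
\|\off(A_0A_0^T)\|\lesssim\sqrt{mn},\qquad\|A_0\|\lesssim\sqrt n .
\end{equation}
By Hoeffding's inequality we may also assume two facts about every row of $A$. Its sum is within some $\rho$ of its target, where $1\le\rho\lesssim\sqrt n$. It has at least $\gamma n$ entries of each sign in loose cells, where $\gamma=\frac\delta{16k}$.

We now make the row sums exact, one row at a time. We move at most $\rho$ entries of the appropriate sign, all in loose cells, from channel $0$ to channel $1$. Each move changes the sum by $1$. We avoid cells in which at least $2mD\rho/(\gamma n)$ entries have already been moved. This excludes at most $\gamma n/2$ cells, and $\rho\le\gamma n/2$, so enough cells remain.

Let $\Delta$ be the matrix of moved entries. Its squared norm is at most the product of its largest absolute row sum and column sum, so
\[
\|\Delta\|^2\le\rho\Big(1+\frac{2mD\rho}{\gamma n}\Big)\lesssim\sqrt n+m\le2nK^{-1/2}.
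\]
The vector $\eta=(A_0-\Delta)\one$ consists of copies of $\sigma-nw$, so its entries are bounded by $3$. The Gram matrix so far is $(A-\Delta)(A-\Delta)^T+\Delta\Delta^T$, which equals
\[
n\bar w\bar w^T+\eta\bar w^T+\bar w\eta^T+(A_0-\Delta)(A_0-\Delta)^T+\Delta\Delta^T .
\]

Define the {\em deficit} of a node to be the symmetric integer matrix, indexed by its rows, whose diagonal blocks are zero and whose block $(a,b)$ for $a<b$ is $T$ minus the current block of the Gram matrix. By (\ref{eq:base}) and the hypothesis on $T$, the deficit of the root has norm
\[
\lesssim m+\sqrt{mn}+nK^{-1/4}\lesssim mK^{3/4}.
\]
This is at most $mK/2$ when $C_0$ is large. It remains to prove the following lemma.

\begin{lemma}\label{lem:node}
Suppose that a node with $s\ge2$ formats has unfilled frames and a deficit $\Gamma$ with $\|\Gamma\|\le sK/2$. Then its frames can be filled so that the deficit between the two children is zero and the deficit of each child has norm at most $sK/4$.
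\end{lemma}

Indeed, we apply the lemma from the root downwards. The block of a pair $a<b$ becomes exactly $T$ at the node that separates $a$ from $b$. No later node contains both, so the block never changes again, and Theorem \ref{thm:gram} follows. The next two subsections prove the lemma.

\subsection{Approximate correction}
Let $f=sK$ be the number of coarse frames. We use the arcsine law: standard Gaussians with correlation $c$ have signs with correlation $\frac2\pi\arcsin c$. Following Krivine \cite{krivine}, we invert it with an entrywise sine. Put $\Sigma=I+\sin[\frac\pi{2f}\Gamma]$. By the power series and Schur's inequality, the second term has norm at most $\sinh\frac\pi4<1$. So $\Sigma$ is a covariance matrix with unit diagonal.

Let $z_t$ be the sign vectors of independent centered Gaussian vectors with covariance $\Sigma$, so that $E(z_tz_t^T)=I+\Gamma/f$. Fill coarse frame $t$ with $z_t$ in channel $1$. By (\ref{eq:frame}), this adds $G=\sum_t(z_tz_t^T)\circ\Pi_t$. The summands are independent and PSD, with trace $sDq$. The mean $E(G)=(I+\Gamma/f)\circ\sum_t\Pi_t$ has norm at most $\frac32qf$. By (\ref{eq:bern}), $\|G-E(G)\|\lesssim s\sqrt K$. Moreover,
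\[
\off(E(G))=\Gamma+\frac\Gamma f\circ\off\Big(\sum_t(\Pi_t-J)\Big).
\]
By (\ref{eq:overlap}), the new deficit $\Gamma'=\Gamma-\off(G)$ satisfies
\begin{equation}\label{eq:coarse}
\|\Gamma'\|\lesssim s\sqrt K .
\end{equation}

\subsection{Exact correction}
Let $W$ be the $d\times d$ block of $\Gamma'$ between the left and the right child. It is an integer matrix with $\|W\|\lesssim d\sqrt K$. Now let $f=(h+1)\kappa d$ be the number of fine frames. We first find matrices $U,V\in\{0,\pm1\}^{d\times f}$ with
\begin{equation}\label{eq:factor}
UV^T=W,\qquad\|U\|^2+\|V\|^2\lesssim f .
\end{equation}
To do so we run a fast Hadamard transform and round stochastically at each stage.

Let $H=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ and $H_i=H^{\otimes i}\otimes I_{2^{h-i}}$ for $0\le i\le h$. These matrices have entries in $\{0,\pm1\}$ and norm at most $\sqrt d$. Let $S$ be a diagonal matrix of independent uniform signs, and put
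\[
Y_h=H_h^{-1}SW=\tfrac1dH_hSW .
\]
Then $\|Y_h\|\lesssim\sqrt{dK}$. Each entry of $Y_h$ is a sum of random signs whose coefficient vector has norm at most $\|W\|/d$. By Hoeffding's inequality, all entries are $\lesssim\sqrt K$ in absolute value.

For $i=h,\dots,1$, let $Q_i$ be obtained by rounding the entries of $Y_i$ to adjacent integers, independently and without bias. By (\ref{eq:iid}), $\|Y_i-Q_i\|\lesssim\sqrt d$. Put
\[
Y_{i-1}=H_{i-1}^{-1}H_i(Y_i-Q_i).
\]
Since $H_{i-1}^{-1}H_i=I_{2^{i-1}}\otimes H\otimes I_{2^{h-i}}$, the matrix $Y_{i-1}$ has entries bounded by $2$ and norm $\lesssim\sqrt d$. The identities $H_iY_i=H_iQ_i+H_{i-1}Y_{i-1}$ add up to
\[
SW=\sum_{i=1}^hH_iQ_i+Y_0 .
\]
Hence $Q_0=Y_0$ is an integer matrix too, and $W=\sum_{i=0}^hSH_iQ_i$. When $C_0$ is large, every $Q_i$ has entries bounded by $\kappa$ and norm at most $\kappa\sqrt d$.

Next, write $Q_i=\sum_{j=1}^\kappa Q_{ij}$ with entries in $\{0,\pm1\}$, as follows. For each entry $c$ of $Q_i$, independently, put its sign in a uniformly random set of $|c|$ of the $\kappa$ matrices. For each fixed $j$, the matrix $Q_{ij}-Q_i/\kappa$ has independent entries of mean zero. By (\ref{eq:iid}), $\|Q_{ij}\|\lesssim\sqrt d$. Form $U$ and $V$ by placing the blocks $SH_i$ and $Q_{ij}^T$, respectively, side by side over all pairs $(i,j)$. This gives (\ref{eq:factor}).

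Let $U'$ and $V'$ have independent uniform signs where $U$ and $V$ vanish, and zeros elsewhere. By (\ref{eq:iid}), $\|U'\|^2+\|V'\|^2\lesssim f$. The $j$th columns of
\[
\begin{pmatrix}U\\V\end{pmatrix},\qquad\begin{pmatrix}U'\\0\end{pmatrix},\qquad\begin{pmatrix}0\\V'\end{pmatrix}
\]
have supports that partition the rows of the node. They define a filling $z_1,z_2,z_3$ of one frame. Let $F_j=\sum_cz_cz_c^T$ be its matrix. Then $F_j$ is PSD with unit diagonal, $\|\sum_jF_j\|\lesssim f$, and the block of $\sum_jF_j$ between the children is $UV^T=W$.

Assign these $f$ fillings to the fine frames by a uniform permutation $\pi$. This adds
\[
G=\sum_jF_j\circ\Pi_{\pi(j)} .
\]
Every $\Pi_t$ equals $1$ between the children, so that block of $G$ is exactly $W$, whatever $\pi$ is. The deficit between the children is now zero.

The summands of $G$ are PSD with trace $2dq$, and
\[
\|E(G)\|=\Big\|\Big(\sum_jF_j\Big)\circ\frac1f\sum_{t\ \mathrm{fine}}\Pi_t\Big\|\le q\Big\|\sum_jF_j\Big\|\lesssim f .
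\]
By (\ref{eq:bern}), $\|G\|\lesssim f\lesssim sK^{3/4}$. Together with (\ref{eq:coarse}), this bounds the deficit of each child by $P^csK^{3/4}$. The constant $c$ is the same at all nodes, since we used only $\|\Gamma\|\le sK/2$ and (\ref{eq:overlap}). For large $C_0$ the bound is at most $sK/4$. This proves Lemma \ref{lem:node} and Theorem \ref{thm:gram}.
\eop

\section{Scaled addition and signed values}

The same formats support scaled addition. Let a multiplexer choose between $X^a(x)$ and $X^b(y)$, under the control of a sequence $X^c(p)$ in a third format, where $p\in I_\delta$. Its output is $X^c_tX^a_t+(1-X^c_t)X^b_t$, which has density $Z^{ca}_s+X^b_s-Z^{cb}_s$. By Theorem \ref{thm:main}, this is an unbiased estimator of $px+(1-p)y$ with variance $O(\ell/N^2)$.

In the bipolar representation, the restriction to $I_\delta$ costs only a constant factor. Take $\delta=\frac14$ and encode $z\in[-1,1]$ as $x=\frac12+\frac z4$. An XNOR gate and a counter compute $\langle\xi^a,\xi^b\rangle$, and $\frac4N\langle\xi^a,\xi^b\rangle$ is an unbiased estimator of $zz'$ with variance $O(\ell/N^2)$. For fixed $\epsilon$, large $N$ and $m\le N^{1-\epsilon}$, one sequence per coordinate thus gives every off-diagonal entry of the outer product of a vector in $[-1,1]^m$ with itself, to within $O(\frac1N)$.

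\section{The cost of asymmetry}

Theorem \ref{thm:lower} shows that the asymmetry noted in Ref. \cite{wu} cannot be avoided. Suppose that two operands use the same format with independent seeds. Then $N$ independent copies of this format have the same EMSE, which must therefore be $\Omega(\frac1N)$. So, to beat stochastic computing, operands that are multiplied together need different formats, and the formats must properly color the graph of required products. The number of colors available is described by (\ref{eq:grid}) and Theorems \ref{thm:lower}, \ref{thm:mono} and \ref{thm:main}, which combine as follows.

\begin{corollary}
Fix $0<\delta\le\frac14$ and let $N\to\infty$.
\begin{enumerate}
\item For $m=\lceil N^\alpha\rceil$, the least possible EMSE is $\Theta(\frac1{N^2})$ if $0<\alpha<1$ and $\Theta(\frac1N)$ if $\alpha\ge1$. Unbiased formats attain both orders.
\item An EMSE of $N^{-2+o(1)}$ is attainable with $m=N/\mathrm{polylog}\,N$. It requires $m\le(2+o(1))N/\log N$, and for monotone formats it requires $m\le N^{1/2+o(1)}$.
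\end{enumerate}
\end{corollary}

Table \ref{tbl:rates} compares the three kinds of scheme.

\begin{table}[htbp]
\begin{center}
\renewcommand{\arraystretch}{1.4}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{|c||c|c|c|}
\hline
Number of formats & Stoch. Comp. & Best monotone & Best formats\\
\hline\hline
$N^\alpha$, $0<\alpha\le\frac12$ & $\Theta(\frac1N)$ & $\Omega(\frac1{N^2})$ & $\Theta(\frac1{N^2})$\\
\hline
$N^\alpha$, $\frac12<\alpha<1$ & $\Theta(\frac1N)$ & $\Omega(N^{2\alpha-3})$ & $\Theta(\frac1{N^2})$\\
\hline
$N(\delta/\log N)^C$ & $\Theta(\frac1N)$ & $N^{-1-o(1)}$ & $O(\frac{\log N}{N^2})$\\
\hline
$\Omega(N)$ & $\Theta(\frac1N)$ & $\Theta(\frac1N)$ & $\Theta(\frac1N)$\\
\hline
\end{tabular}
\end{center}
\caption{EMSE of the worst pairwise product, for independent seeds and inputs uniform on $[\delta,1-\delta]$ with fixed $0<\delta\le\frac14$.}\label{tbl:rates}
\end{table}

\section{Conclusions}

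For inputs bounded away from $0$ and $1$, the two formats of dither computing can be replaced by $N^{1-\epsilon}$ formats, any two of which multiply without bias and with the optimal $\Theta(\frac1{N^2})$ EMSE. The exponent of $N$ cannot be raised to $1$, and comparators cannot take it beyond $\frac12$.

Three questions remain open. Theorem \ref{thm:main} lets $\delta$ shrink to $(m/N)^{1/C}\log N$, but does not cover unipolar inputs closer to the endpoints. We have not determined the power of $\log N$ in the largest number of formats. Finally, our formats are given by stored tables, and we do not know whether small circuits can generate formats with the same guarantees.

\begin{thebibliography}{99}

\bibitem{gaines}
B.~R. Gaines, ``Stochastic computing,'' in {\em Proc. AFIPS Spring Joint Computer Conference}, pp.~149--156, 1967.

\bibitem{survey}
A.~Alaghi and J.~P. Hayes, ``Survey of stochastic computing,'' {\em ACM Trans. Embedded Computing Systems}, vol.~12, no.~2s, 2013.

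\bibitem{jenson}
D.~Jenson and M.~Riedel, ``A deterministic approach to stochastic computation,'' in {\em Proc. ICCAD}, 2016.

\bibitem{halton}
A.~Alaghi and J.~P. Hayes, ``Fast and accurate computation using stochastic circuits,'' in {\em Proc. DATE}, 2014.

\bibitem{sobol}
S.~Liu and J.~Han, ``Energy efficient stochastic computing with Sobol sequences,'' in {\em Proc. DATE}, 2017.

\bibitem{wu}
C.~W. Wu, ``Dither computing: a hybrid deterministic-stochastic computing framework,'' arXiv:2102.10732, 2021.

\bibitem{lee}
V.~T. Lee {\em et al.}, ``Synthesizing number generators for stochastic computing using mixed integer programming,'' arXiv:1902.05971, 2019.

\bibitem{kiran}
Y.~Kiran and M.~Riedel, ``A scalable approach to performing multiplication and matrix dot-products in unary,'' arXiv:2307.03204, 2023.

\bibitem{bonneel}
N.~Bonneel, D.~Coeurjolly, J.-C. Iehl, and V.~Ostromoukhov, ``Sobol' sequences with guaranteed-quality 2D projections,'' {\em ACM Trans. Graphics}, 2025.

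\bibitem{owen}
A.~B. Owen, ``Orthogonal arrays for computer experiments, integration and visualization,'' {\em Statistica Sinica}, vol.~2, pp.~439--452, 1992.

\bibitem{klp}
G.~Kuperberg, S.~Lovett, and R.~Peled, ``Probabilistic existence of regular combinatorial structures,'' {\em Geom. Funct. Anal.}, vol.~27, pp.~919--972, 2017.

\bibitem{welch}
L.~R. Welch, ``Lower bounds on the maximum cross correlation of signals,'' {\em IEEE Trans. Information Theory}, vol.~20, pp.~397--399, 1974.

\bibitem{odlyzko}
A.~M. Odlyzko, ``On subspaces spanned by random selections of $\pm1$ vectors,'' {\em J. Combin. Theory Ser. A}, vol.~47, pp.~124--133, 1988.

\bibitem{drvw}
A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang, ``Matrix approximation and projective clustering via volume sampling,'' {\em Theory of Computing}, vol.~2, pp.~225--247, 2006.

\bibitem{gupta}
P.~K. Gupta and R.~Kumaresan, ``Binary multiplication with PN sequences,'' {\em IEEE Trans. Acoustics, Speech, and Signal Processing}, vol.~36, pp.~603--606, 1988.

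\bibitem{horn}
R.~A. Horn and C.~R. Johnson, {\em Topics in Matrix Analysis}, ch.~5. Cambridge University Press, 1991.

\bibitem{tropp}
J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' {\em Found. Comput. Math.}, vol.~12, pp.~389--434, 2012.

\bibitem{mackey}
L.~Mackey, M.~I. Jordan, R.~Y. Chen, B.~Farrell, and J.~A. Tropp, ``Matrix concentration inequalities via the method of exchangeable pairs,'' {\em Ann. Probab.}, vol.~42, no.~3, pp.~906--945, 2014.

\bibitem{krivine}
J.-L. Krivine, ``Constantes de Grothendieck et fonctions de type positif sur les sph\`eres,'' {\em Adv. Math.}, vol.~31, pp.~16--30, 1979.

\end{thebibliography}
\end{document}
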